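# Natural Gradient Learning of Boltzmann Machines Without a Condition Number

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The natural gradient rule inverts the Fisher matrix, which degenerates near the boundary of the manifold of Boltzmann machines. We prove bounds on the number of learning steps that assume nothing about this matrix. The direction is left unmodified, expectations are exact, and each step is given a prescribed Kullback divergence. Consider a machine with $n$ neurons and $d$ weights, started from zero weights on arbitrary data. Without hidden units, its error comes within $\gamma$ of that of any machine of total absolute weight $W$ in $O(d\log d\,(n+W)\log((n+W)/\gamma))$ steps. With hidden units, and the Fisher metric of the joint distribution, the Riemannian norm of the gradient falls below $\gamma$ within $O(nd\log d/\gamma^2)$ steps, however large the weights become. The proofs cover all finite exponential families with integer statistics, including logistic regression. They also give a quasi-polynomial bound for Newton's method with exact or Wolfe line search, when there are no hidden units and the log-probabilities of the iterates and of the optimum are polynomially bounded.**

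## I. Introduction

A Boltzmann machine learns by moving through a manifold of probability distributions. Amari, Kurata, and Nagaoka [1] equipped this manifold with the Fisher metric and replaced the gradient in the rule of Ackley, Hinton, and Sejnowski [2] by the Riemannian gradient, now called the natural gradient (Amari [3], Martens [4]). Without hidden units, its continuous trajectory is a straight line in the expectation coordinates. From this fact and from simulations they expected fast convergence with large learning constants, especially near the boundary of the manifold.

A finite step, however, is straight in the weights. The Fisher matrix hardly registers states of small probability, and one step can make such a state dominant. Correcting this may do the same to another state. The question is whether these interruptions can continue for an exponentially long time. It also arises for Fisher scoring in statistics, since without hidden units the natural gradient is the Newton direction.

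The global bounds known to us for this direction depend on the smallest eigenvalue of the Fisher matrix, or on the factor by which the matrix varies over a level set (Karimireddy, Stich, and Jaggi [5], Sun and Tran-Dinh [6], Shea and Schmidt [7]). Such bounds can be exponential in the size of the weights. Sharon and Kuhnle [8] count steps in the limit where they follow the continuous trajectory. Polynomial bounds are known for methods that change the direction by a trust region or by regularization (Cohen *et al.* [9], Doikov [10], and [5]), and for the ellipsoid method (Straszak and Vishnoi [11]). We do not improve on those methods for the convex problem. Our subject is the natural gradient itself.

We show that a suitable choice of the scalar learning constant suffices. The main tool is a geometric inequality. The Fisher length of one step can be arbitrarily small compared with its divergence, but this cannot persist for more than $O(d\log d)$ comparable steps on a Boltzmann manifold of dimension $d$. An interrupted step gives appreciable probability to the states that interrupted it, and later steps of small Fisher length cannot take that probability away.

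This yields what are, to our knowledge, the first polynomial bounds for the unmodified natural gradient on general Boltzmann machines. It also yields the first subexponential bound for Newton's method with an ordinary line search on these models. Finally, we give an exponential family in which the continuous trajectory oscillates exponentially often in the weights, so the bounds could not be obtained by tracking it there.

Throughout, we count steps and assume exact expectations. Computing them is hard for general Boltzmann machines, and determining a step length from samples has its own cost (Bhattacharjee, Campbell, and Shome [12]).

## II. Boltzmann Machines and the Natural Gradient

### A. The Manifold

Let $X$ be a finite set, and let $M$ be the exponential family

$$p(x;\theta)=\nu(x)\exp\{\theta\cdot T(x)-\psi(\theta)\},\qquad \theta\in\mathbb R^d, \tag{1}$$

where $\nu>0$. We assume that $1,T_1,\dots,T_d$ are linearly independent and that the $T_i$ take integer values of modulus at most $B$. Put

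$$K=\lceil 24(d+1)\log_2((d+1)B)\rceil . \tag{2}$$

The expectation coordinates are $\eta=\nabla\psi=E_p[T]$, the Fisher metric is $g=\nabla^2\psi$, and the divergence is $D(p,p')=E_p[\log(p/p')]$. All constants implied by $O(\cdot)$ are absolute.

A Boltzmann machine with $n\ge2$ neurons has $X=\{0,1\}^n$ and $\nu=1$. Its statistics are the $x_i$ and the products $x_ix_j$ over the edges of an arbitrary graph. We count thresholds among the weights. Here $B=1$ and $K=O(d\log d)$.

Logistic regression with integer inputs $\xi_1,\dots,\xi_N$ spanning $\mathbb R^d$ has $X=\{0,1\}^N$ and $T(y)=\sum_i y_i\xi_i$. Rational inputs are covered by rescaling, which does not change the distributions visited by the rules below.

A step from $\theta$ to $\theta+\Delta\theta$ is a segment of an $e$-geodesic, from $p$ to $p'$. We associate with it

$$u(x)=\Delta\theta\cdot(T(x)-\eta),\qquad \sigma^2=E_p[u^2],\qquad \mu=\log E_p[e^{u}]. \tag{3}$$

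Then $E_p[u]=0$ and

$$p'=p\,e^{u-\mu},\qquad \mu=D(p,p')=\psi(\theta+\Delta\theta)-\psi(\theta)-\eta\cdot\Delta\theta. \tag{4}$$

We call $\sigma$ the *length* of the step. It is the norm of $\Delta\theta$ in the metric at the starting point.

### B. The Learning Rule

We consider smooth error functions $F$ that satisfy

$$F(\theta+\Delta\theta)\le F(\theta)+\nabla F(\theta)\cdot\Delta\theta+\mu \tag{5}$$

for every step. Without hidden units, $F=D(q,p)$ for an arbitrary distribution $q$ on $X$, and (5) is an equality. Other examples are given in Section VI.

The natural gradient rule of [1] is

$$\Delta\theta=-\varepsilon\,g^{-1}\nabla F,\qquad\varepsilon>0. \tag{6}$$

Let $\lambda=(\nabla F\cdot g^{-1}\nabla F)^{1/2}$ be the Riemannian norm of the gradient. Learning stops if $\lambda=0$. For the step (6) we have $\sigma=\varepsilon\lambda$, and (5) becomes

$$F(\theta+\Delta\theta)\le F(\theta)-\lambda\sigma+\mu. \tag{7}$$

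Fixing $\varepsilon$ or $\sigma$ is unsafe. For one neuron with firing probability $e^{-R}$ and target $1/2$, the weight changes by an amount of order $\varepsilon e^{R}$ or $\sigma e^{R/2}$. We fix $\mu$ instead. When $\lambda>0$, it increases continuously from $0$ to $\infty$ with $\varepsilon$.

A *round with budget* $\beta\in(0,1]$ consists of $K$ steps of the form (6), in each of which $\varepsilon$ is chosen so that

$$D(p,p')=\beta/K. \tag{8}$$

Individual steps may increase $F$. Trust region policy optimization (Schulman *et al.* [13]) also searches along the natural gradient, subject to an upper bound on the divergence. Our proof needs the lower bound as well. Allowing any value in $[\beta/(2K),\beta/K]$ would change only the constants.

## III. The Length of an $e$-Polygon

The results of this section hold for steps in arbitrary directions.

### A. Staircases

A *staircase* of size $s$ consists of states $x_1,\dots,x_s$ and affine functions $u_1,\dots,u_s$ of $T$ such that

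$$u_l(x_l)\ge1,\qquad \sum_{k<l}u_l(x_k)^2\le1\qquad(1\le l\le s). \tag{9}$$

The largest size is a version of the eluder dimension of Russo and Van Roy [14]. We adapt their determinant argument, using integrality in place of a bound on the functions.

**Lemma 1:** Every staircase has size at most $K/4$.

*Proof:* Put $\tau_k=(1,T(x_k))\in\mathbb Z^{d+1}$, so that each $u_l$ is a linear form on $\mathbb R^{d+1}$. Let $\Lambda_l$ be the lattice of integer points in the real span of $\tau_1,\dots,\tau_l$. Let $H_l$ be the positive definite matrix $\sum_{k\le l}\tau_k\tau_k^{\top}$, with the vectors written in a basis of $\Lambda_l$. Its determinant does not depend on that basis. Set $\det H_0=1$.

If $\tau_l$ increases the rank, extend a basis of $\Lambda_{l-1}$ to one of $\Lambda_l$. The last coordinate $z$ of $\tau_l$ is a nonzero integer, and $\det H_l=z^2\det H_{l-1}\ge\det H_{l-1}$.

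Otherwise, (9) and the Cauchy–Schwarz inequality give $\tau_l^{\top}H_{l-1}^{-1}\tau_l\ge1$, so

$$\det H_l=(1+\tau_l^{\top}H_{l-1}^{-1}\tau_l)\det H_{l-1}\ge2\det H_{l-1}.$$

Hence $\det H_s\ge2^{s-d-1}$.

Let $Z$ be the integer matrix whose columns are the basis of $\Lambda_s$. The product of the nonzero eigenvalues of $ZH_sZ^{\top}$ is $\det H_s\det(Z^{\top}Z)\ge\det H_s$. Each eigenvalue is at most the trace, which is at most $s(d+1)B^2$. With $y=s/(d+1)$, we obtain

$$2^{y-1}\le y\,(d+1)^2B^2 .$$

If $y\ge4$, then $y\le2^{y/2}$, and so $y\le2+4\log_2((d+1)B)$. In all cases $y\le6\log_2((d+1)B)$. ∎

### B. Length and Divergence

**Theorem 1:** Let $p_0,\dots,p_L$ be points of $M$. Let $\sigma_k$ and $\mu_k$ be the length and divergence of the step from $p_k$ to $p_{k+1}$. Suppose that $\sum_k\mu_k\le1$ and that at least $K$ steps have $\mu_k\ge\mu>0$. Then

$$\sum_k\sigma_k\ \ge\ \tfrac1{10}\sqrt{K\mu}. \tag{10}$$

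*Proof:* Put $S=\sum_k\sigma_k$ and suppose that $S^2<K\mu/100$. We construct a staircase that is too large. Write $\|f\|^2=\sum_xf(x)^2$, and let $u_k$ be the function (3) of step $k$. Define

$$r_k=\Big(p_k\exp\sum_{j<k}\mu_j\Big)^{1/2}.$$

Then $r_{k+1}=r_ke^{u_k/2}$ and $p_k\le r_k^2\le e\,p_k$. Let

$$\rho_k=(r_{k+1}-r_k)_+,\qquad A_k=\{x:u_k(x)\ge1\}.$$

We first show that a short step with large divergence raises the probability of $A_k$. We have $e^u-1-u\le u^2$ for $u\le1$, and $e^u-1-u\le2(e^{u/2}-1)^2$ for $u\ge0$. The latter follows from $\log z\ge(z-1)-(z-1)^2/2$ at $z=e^{u/2}$. Therefore

$$\mu_k\le e^{\mu_k}-1=E_{p_k}[e^{u_k}-1-u_k]\le\sigma_k^2+2\|\rho_k1_{A_k}\|^2. \tag{11}$$

Next we show that most of these rises are never undone. Define, at each state,

$$m_k=\min_{k\le l\le L}r_l,\qquad c_k=m_{k+1}-m_k.$$

Since $c_k=(m_{k+1}-r_k)_+$, we have

$$0\le c_k\le\rho_k,\qquad \sum_{k<l}c_k^2\le(m_l-m_0)^2\le r_l^2. \tag{12}$$

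Let $V=\sum_k(r_k-r_{k+1})_+$ be the total fall. Its $k$th term is at most $r_k|u_k|/2$, so $\|V\|\le\sqrt e\,S/2\le S$. Moreover,

$$\sum_k(\rho_k-c_k)=(r_L-r_0+V)-(r_L-m_0)\le V.$$

The terms on the left are nonnegative, so $\sum_k\|\rho_k-c_k\|^2\le S^2$. Consequently

$$\sum_k\big(\sigma_k^2+\|\rho_k-c_k\|^2\big)\le2S^2<K\mu/50. \tag{13}$$

Call $k$ *good* if $\mu_k\ge\mu$ and its term in (13) is at most $\mu/25$. More than $K/2$ indices are good. For each of them, (11) gives

$$\|c_k1_{A_k}\|\ge\big(\sqrt{12/25}-1/5\big)\sqrt\mu\ge\sqrt{\mu/5}.$$

For each good $k$, choose $x_k\in A_k$ at random, with probability proportional to $c_k(x)^2$. The probability of a state $x$ is at most $5c_k(x)^2/\mu$. Summing over good indices and using (12), we find

$$E\Big[\sum_l\sum_{k<l}u_l(x_k)^2\Big]\le\frac5\mu\sum_l\sum_xr_l(x)^2u_l(x)^2\le\frac{5eS^2}{\mu}<\frac K4 .$$

Thus, for some choice of the states, fewer than $K/4$ good indices $l$ have $\sum_{k<l}u_l(x_k)^2>1$. Delete them. The remaining good indices form a staircase of size greater than $K/4$, contrary to Lemma 1. ∎

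For Boltzmann machines the size of $K$ is optimal up to a factor $O(\log d)$. Take $d$ unconnected neurons with firing probability $\pi$, and raise their probabilities one at a time by steps of divergence $\mu$. Every step has $\sigma^2=O(\pi\log^2(1/\pi))$, which tends to zero with $\pi$.

**Lemma 2:** Let $F$ satisfy (5). A round with budget $\beta$ either decreases $F$ by at least $\beta$, or contains a step that starts at a point where $\lambda<20\sqrt\beta$.

*Proof:* If every $\lambda_k\ge20\sqrt\beta$, then (7) and (10) show that $F$ decreases by at least $20\sqrt\beta\cdot\sqrt\beta/10-\beta=\beta$. ∎

## IV. Learning Without Hidden Units

In this section $F=D(q,p)$. The minimum need not be attained, since the data may drive the weights to infinity [1, Section V]. We therefore compare with an arbitrary $p^\circ\in M$, and write

$$\Gamma=D(q,p)-D(q,p^\circ).$$

Let $R\ge2$ be such that

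$$p^\circ(x)\ge e^{-R}\qquad\text{for all }x. \tag{14}$$

If the optimum exists and is taken as $p^\circ$, the Pythagorean theorem of [1] gives $\Gamma=D(p^\circ,p)$.

### A. The Gradient Controls the Error

The next inequality is of the kind used by Bach [15]. It requires no bound on the current machine.

**Lemma 3:** At every point of $M$, we have $\Gamma\le R\lambda^2$.

*Proof:* Assume $\Gamma>0$. Put $f=\log(p^\circ/p)$ and $D'=D(p,p^\circ)>0$. The function $f$ is affine in $T$, and $f\ge-R$. On this range $e^f-1-f\ge f^2/(R+2)$; for negative $f$ this follows from $e^{-t}\ge(2-t)/(2+t)$, $t\ge0$. Hence

$$\operatorname{Var}_p f\le(R+2)\,E_p[e^f-1-f]=(R+2)D'. \tag{15}$$

Since $\nabla F=E_p[T]-E_q[T]$, the Cauchy–Schwarz inequality gives

$$4\Gamma D'\le(\Gamma+D')^2=(E_q[f]-E_p[f])^2\le\lambda^2(R+2)D'.$$

Finally, $(R+2)/4\le R$. ∎

If all members of $M$ are product distributions, both sides of (15) add over the factors. It then suffices that (14) hold for each factor of $p^\circ$.

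### B. Convergence in Polynomially Many Steps

We use the following schedule, which needs no knowledge of $p^\circ$ or $R$. Start anywhere, with $\beta=1$, and repeat:

1) Perform a round with budget $\beta$.
2) If $F$ decreased by less than $\beta$, call the round a failure and halve $\beta$. If $F$ increased, also return to the point where the round began.

**Theorem 2:** Let $q$ be arbitrary, let $p^\circ$ satisfy (14), and let $0<\gamma\le1$. Let $\Gamma_0$ be the positive part of the initial value of $\Gamma$. Then $\Gamma\le\gamma$ after any number of rounds that is at least

$$\Gamma_0+1+803R\,\lceil\log_2(401R/\gamma)\rceil. \tag{16}$$

Thus $O(K(\Gamma_0+R\log(R/\gamma)))$ natural gradient steps suffice.

*Proof:* If learning stops, $F$ is minimal. Otherwise, the values of $\Gamma$ retained after successive rounds are nonincreasing.

By Lemmas 2 and 3, a failed round with budget $\beta$ visits a point where $\Gamma<400R\beta$. By (7), the rest of the round adds at most $\beta$. Hence $\Gamma<401R\beta$ after the failure.

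Suppose that $\Gamma>\gamma$ after $t$ rounds. At most $\Gamma_0$ of them were successful rounds with budget 1. Each later budget $\beta$ was first used with $\Gamma<802R\beta$, so it had at most $802R$ successes and one failure. The budget $2^{-j}$, where $j=\lceil\log_2(401R/\gamma)\rceil$, has not failed. Therefore $t<\Gamma_0+1+803Rj$. ∎

We record three consequences, each for learning started at $\theta=0$.

*Boltzmann machines.* If the weights of $p^\circ$ have total modulus $W$, we may take $R=n+W$, and $\Gamma_0\le n\log2$. For every graph and every $q$, the number of steps is

$$O\big(d\log d\,(n+W)\log((n+W)/\gamma)\big). \tag{17}$$

*Smoothed data.* Let $q$ be the empirical distribution of $N$ arbitrary patterns, together with one further observation spread uniformly over $\{0,1\}^n$. The optimal machine $p^\circ$ exists. The function $f=-\log p^\circ$ is a nonnegative quadratic with $E_q[f]=E_{p^\circ}[f]\le n\log2$. In the norms of the uniform probability measure, $\|f\|_1\le(N+1)n$. Bonami's inequality $\|f\|_4\le3\|f\|_2$ for quadratics [16] and Hölder's inequality give $\|f\|_2\le9\|f\|_1$. Since $f$ involves at most $d+1$ Walsh characters, $\|f\|_\infty\le\sqrt{d+1}\,\|f\|_2$. We may therefore take $R=9(N+1)n\sqrt{d+1}$. The number of steps is polynomial in $n$, $N$, and $\log(1/\gamma)$, with no hypothesis on the weights.

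*Logistic regression.* Let $q$ be concentrated on the observed labels, so that $F$ is the negative log-likelihood. By the remark after Lemma 3, we may take $R=2+\max_i|\theta^\circ\cdot\xi_i|$. Fisher scoring with the above schedule needs $O(K(N+R\log(R/\gamma)))$ steps.

### C. Newton's Method with Line Search

Theorem 1 also applies when the divergences are not prescribed. For step $k$, put $h_k=\lambda_k\sigma_k=-\nabla F(\theta_k)\cdot\Delta\theta_k$. The Wolfe conditions require, for some $\alpha\in(0,1]$, that

$$F(\theta_k)-F(\theta_{k+1})\ge\alpha h_k,\qquad(\nabla F(\theta_{k+1})-\nabla F(\theta_k))\cdot\Delta\theta_k\ge\alpha h_k. \tag{18}$$

**Theorem 3:** Suppose that $p^\circ$ and all iterates of (6) satisfy (14), and that every step satisfies (18). Then, for $0<\gamma\le1$, we have $\Gamma\le\gamma$ after

$$O\big(\alpha^{-2}R^2K^{\,6+3\log_2R}\log(R/\gamma)\big) \tag{19}$$

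steps. Under the same bound on the iterates, exact line search satisfies (18) with $\alpha=1/(2R)$.

The hypothesis on the iterates holds whenever (14) holds on the initial sublevel set of $F$. In that situation the Hessian stability analysis of [5] gives a factor $e^{O(R)}$, where (19) has $K^{O(\log R)}$.

*Proof:* For $z\ge-R$ we have

$$e^z-1-z\le(R+1)(ze^z-e^z+1).$$

For $z\ge0$ this follows by comparing power series. For $z=-t<0$ it holds with $t$ in place of $R$, being then equivalent to $2+2t+t^2\le2e^t$. Averaging with $z=\log(p'/p)$ gives $D(p,p')\le(R+1)D(p',p)$ for any two iterates, in either order.

By (4), the left side of the second condition in (18) is $\mu_k+D(p_{k+1},p_k)$. For exact line search it equals $h_k$. The decrease of $F$, which is $h_k-\mu_k$, is then $D(p_{k+1},p_k)\ge h_k/(R+2)$. This proves the last assertion. In general, (18) gives

$$\frac{\alpha h_k}{2R}\le\mu_k\le h_k. \tag{20}$$

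Put $J=\lceil\log_2 2R\rceil$, $L=K^J$, and $Q=15RL$. Consider a window of $L$ consecutive steps. Let $\Gamma$ denote the value at its end, and assume $\Gamma>0$. The bound on the iterates gives $\Gamma\le R$. By Lemma 3, throughout the window,

$$\lambda_k^2\ge\Gamma/R,\qquad \sigma_k\le h_k\sqrt{R/\Gamma}. \tag{21}$$

Define $a_0=e^{-2R}$ and $a_{j+1}=\sqrt{a_j}/Q$. We claim that, for $0\le j\le J$, every run of $K^j$ consecutive steps in the window contains one with $h_k\ge\alpha a_j\Gamma$.

For $j=0$, the left side of the second condition in (18) is the average of the variance of $u_k$ along the step. It is at most $\max_xu_k(x)^2\le e^R\sigma_k^2$. Thus $\sigma_k\ge\alpha e^{-R}\lambda_k$, and

$$h_k\ge\alpha e^{-R}\Gamma/R\ge\alpha a_0\Gamma.$$

Now take a run of $K^{j+1}$ steps, and let $h$ be its largest $h_k$. If its divergences sum to more than 1, then $h>1/L\ge\Gamma/(RL)\ge\alpha a_{j+1}\Gamma$. Otherwise Theorem 1 applies. By the induction hypothesis and (20), at least $K$ steps have $\mu_k\ge\alpha^2a_j\Gamma/(2R)$. Together with (21), this gives

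$$Lh\sqrt{R/\Gamma}\ \ge\ \frac{\alpha}{10}\sqrt{\frac{a_j\Gamma}{2R}}.$$

Again $h\ge\alpha a_{j+1}\Gamma$, which proves the claim.

We have $a_J\ge a_0^{2^{-J}}Q^{-2}\ge1/(eQ^2)$. By the first condition in (18), the window divides $\Gamma$ by at least $1+\alpha^2/(eQ^2)$. Hence $O(\alpha^{-2}Q^2\log(R/\gamma))$ windows suffice. Since $L\le K^{2+\log_2R}$, we obtain (19). ∎

## V. The Continuous Trajectory

For infinitesimal $\varepsilon$, the rule (6) traces the $m$-geodesic to the optimum, that is, a segment in $\eta$ [1, Theorem 5]. We show that tracking this curve in the weights can require exponentially many steps. The construction uses repeated folding, as do the examples of Klee and Minty [17] for the simplex method and of Mairal and Yu [18] for the lasso path.

**Theorem 4:** For every $n\ge2$ there are a family (1) with $d=n+1$ and $B=6$, and two points of it, with the following properties. Both points have all $|\theta_i|\le3/4$ and satisfy (14) with $R=O(n^2)$. Along the $m$-geodesic between them, $\theta_n$ crosses the interval $[-3/4,3/4]$ at least $2^n$ times.

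*Proof:* Put $\delta=1/100$. Take independent binary variables $y_0$ and $y_i^{\pm}$, $1\le i\le n$, with log odds

$$\theta_0\qquad\text{and}\qquad\theta_i\pm4\theta_{i-1}+\log\frac{\delta^i}{2e}.$$

With $y_{n+1}^\pm=0$, the statistics are

$$T_0=y_0+4(y_1^+-y_1^-),\qquad T_i=y_i^++y_i^-+4(y_{i+1}^+-y_{i+1}^-).$$

Consider $\eta(t)=(t,\delta,\dots,\delta^n)$ for $0.1\le t\le0.9$. This is the expectation of $T$ under the positive product distribution with firing probabilities $t$ and $\delta^i/2$. It therefore determines a point $\theta(t)$ of $M$, continuously in $t$.

Let $s_i=E[y_i^++y_i^-]$ at this point. Then $s_n=\delta^n$ and $|s_i-\delta^i|\le4s_{i+1}$. Downward induction gives $|s_i-\delta^i|\le0.05\,\delta^i$. The odds of $y_i^+$ and $y_i^-$ add up to $\delta^ie^{\theta_i-1}\cosh4\theta_{i-1}$, and this sum lies between $s_i$ and $s_i/(1-s_i)$. Hence

$$|\theta_i-1+\log\cosh4\theta_{i-1}|<0.1. \tag{22}$$

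In particular, $\theta_i>3/4$ when $\theta_{i-1}=0$, and $\theta_i<-3/4$ when $|\theta_{i-1}|=3/4$.

Call a closed interval of $t$ a *sweep* of $\theta_i$ if $|\theta_i|\le3/4$ on it and $\theta_i$ takes both values $\pm3/4$ at its ends. Since $|E[y_0]-t|\le4s_1<0.05$, the coordinate $\theta_0$ has a sweep. By (22), every sweep of $\theta_{i-1}$ contains two disjoint sweeps of $\theta_i$. We obtain $2^n$ disjoint sweeps of $\theta_n$, on each of which all $|\theta_i|\le3/4$.

Take the beginning of the first and the end of the last as the two points. At both, each of the $2n+1$ log odds has modulus $O(n)$, so $R=O(n^2)$. ∎

A polygon that follows this curve in order, with error at most $1/2$ in $\theta_n$, changes the sign of $\theta_n$ at least $2^n$ times. It therefore has at least $2^n$ sides. By Theorem 2, natural gradient learning goes from either endpoint to within divergence $\gamma$ of the other in $O(n^3\log n\log(n/\gamma))$ steps.

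## VI. Learning with Hidden Units

Let $x=(x_V,x_H)$ consist of visible and hidden parts, and let

$$F(\theta)=D\big(q(x_V),\,p(x_V;\theta)\big). \tag{23}$$

The metric $g$ remains that of the joint distribution. Up to a constant,

$$F(\theta)=\psi(\theta)-\sum_{x_V}q(x_V)\log\sum_{x_H}\nu(x)e^{\theta\cdot T(x)}.$$

Thus $F-\psi$ is concave, and (4) gives (5). This is the majorization behind the alternating projections of [1, Section VI]. Kunstner, Kumar, and Schmidt [19] use it to bound the number of EM iterations, each of which requires an exact $m$-projection. The next theorem requires only steps of the form (6).

**Theorem 5:** Let $F$ satisfy (5) and be bounded below, and let $0<\gamma\le1$. From any initial point $\theta_0$, perform rounds with the constant budget $\beta=\gamma^2/400$. Then a point with $\lambda<\gamma$ is visited within

$$K\Big(1+\frac{400\,(F(\theta_0)-\inf F)}{\gamma^2}\Big) \tag{24}$$

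steps.

*Proof:* By Lemma 2, every round that visits no such point decreases $F$ by at least $\gamma^2/400$. ∎

For a Boltzmann machine started at zero weights, $F(0)\le n\log2$ and $F\ge0$. The bound is then $O(nd\log d/\gamma^2)$ for every graph, every choice of hidden units, and every $q$. It does not depend on the weights reached during learning.

The conclusion has a direct stochastic meaning. Let $q^*(x)=q(x_V)p(x_H|x_V)$ be the distribution of the clamped machine. Since $\nabla F=E_p[T]-E_{q^*}[T]$, the inequality $\lambda<\gamma$ implies

$$|E_{q^*}[f]-E_p[f]|\le\gamma\sqrt{\operatorname{Var}_pf}$$

for every linear combination $f$ of the statistics. The clamped and free phases agree to within $\gamma$ standard deviations, even for statistics that are rarely nonzero.

Theorem 5 also covers $F=E_p[\ell]$ for any cost $\ell:X\to[0,1]$, the objective of natural evolution strategies (Wierstra *et al.* [20]). Here $\nabla F\cdot\Delta\theta=E_p[\ell u]$, and (5) follows from

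$$E_p[\ell\,(e^{u-\mu}-1-u)]\le E_p[e^{u-\mu}-1-(u-\mu)]=\mu .$$

## VII. Conclusions

The Fisher metric can misjudge a single step by an arbitrary factor, but it cannot do so throughout $O(d\log d)$ steps of equal small divergence on a Boltzmann manifold. With such steps, the natural gradient needs neither damping nor a lower bound on the Fisher matrix. Without hidden units it converges geometrically, at a rate governed by the size of the network and the weights of the machine to be matched. In this form, the expectation of [1] holds arbitrarily close to the boundary.

Two limits remain. For exact and Wolfe line search our bound is quasi-polynomial, and we do not know whether a polynomial bound holds. With hidden units we obtain approximate stationarity, which does not imply global optimality.
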